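\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\mo}{\mathfrak{o}}
\newcommand{\nn}{\mathfrak{N}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\covM}{\mathrm{cov}(\mathcal M)}
\newcommand{\cofN}{\mathrm{cof}(\mathcal N)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Vertex Nomination, Continuum Many Consistency Classes,\\ and a Sharp Adversarial Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given two graphs and vertices of interest in the first, a vertex nomination (VN) rule ranks the vertices of the second, aiming to put the corresponding vertices near the top. Agterberg et al.\ proved that infinitely many consistency classes are needed to cover all models when the list is short and the number of vertices of interest is bounded. We show that exactly $2^{\aleph_0}$ classes are needed. We also classify all other list lengths and numbers of vertices of interest: the count is $1$, or $2^{\aleph_0}$, or an uncountable cardinal whose equality with $2^{\aleph_0}$ is independent of ZFC. We then restrict the count to adversarial modifications of one model. For correlated stochastic blockmodels we determine, with the sharp constant, the number of edge modifications at which the count jumps from $1$ to $2^{\aleph_0}$. For strongly asymmetric models in which perfect nomination is impossible, one modification already makes the count uncountable.
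\end{abstract}

\section{Introduction and Background}

Given a graph $G_1$ with vertices of interest (v.o.i.) $V^*$, and a graph $G_2$ whose labels are hidden, vertex nomination asks for a ranking of $V(G_2)$ whose first $k$ entries capture the counterparts of $V^*$. Lyzinski, Levin and Priebe \cite{LLP} showed that no VN rule is consistent for every model. Agterberg, Park, Larson, White, Priebe and Lyzinski \cite{A} asked how many rules are needed if each model is to have a consistent one among them. Their main theorem says that finitely many do not suffice when $k=o(n)$ and $|V^*|$ is bounded (with $k$ bounded in the case of precision). It leaves open whether countably many suffice, and its proof uses distributions built for the purpose. They also ask whether there are phase transitions in the number of edges an adversary must modify.

This paper strengthens their theorem in three ways.
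\begin{enumerate}
\item Under their hypotheses the number of classes is exactly $\cc=2^{\aleph_0}$. Theorem~\ref{thm:count} proves this within a classification that has no growth conditions.
\item Continuum many classes are already needed for the adversarial modifications of one correlated stochastic blockmodel. Theorem~\ref{thm:sbm} gives the sharp budget at which this happens. Below that budget a single rule is consistent against all adversaries.
\item If even the Bayes scheme is imperfect, then under an asymmetry condition one modification forces uncountably many classes (Theorem~\ref{thm:one}). For uncorrelated dense blockmodels it defeats every ensemble of $\exp(e^{cn^2})$ schemes.
\end{enumerate}
We begin with an example and then review earlier work.

\subsection{Motivating example}\label{sec:ex}

Let $G_1,G_2$ be $\mathrm{ER}(n,1/2)$ graphs with a fixed positive edge correlation, and let $w$ be the only v.o.i. An adversary chooses $k$ decoys in $G_2$ and forms the majority vote of their neighborhoods. It may give this majority neighborhood to $w$. Alternatively, it may give $w$ the neighborhood of one decoy and give that decoy the majority neighborhood. These $k+1$ attacks produce the same unlabeled graph, with $w$ in $k+1$ different places, so no list of length $k$ handles them all.

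Theorem~\ref{thm:sbm} shows that this attack is asymptotically the cheapest. The number of classes jumps from $1$ to $\cc$ at the following budgets, whatever the correlation.
\begin{center}
\begin{tabular}{c|cccc}
list length $k$ & $1$ & $2,3$ & $4,5$ & $k\to\infty,\ k=o(n)$\\ \hline
edge modifications & $n/2$ & $3n/4$ & $13n/16$ & $n$
\end{tabular}
\end{center}

\subsection{Background}

The framework of \cite{LLP,A} was extended to attributed networks in \cite{LPL}, and \cite{PTL} develops regularization for specific contamination models. We know of no later improvement to the count in \cite{A}. Graph matching in uncontaminated correlated blockmodels is studied in \cite{L}. Matching under adversarial corruption is studied in \cite{AH,Li}. In particular, Ameen and Hajek \cite{AH} prove an impossibility result by exchanging the identities of vertices. Those papers concern recovery of the correspondence. Here we ask for a list for prescribed vertices, and compare it with the Bayes scheme of the contaminated model.

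Several of our tools are borrowed. Relabeling the v.o.i.\ without changing the observation is the basic device of \cite{LLP,A}. Majority votes and average distances are standard in list decoding, where the function $\mu_j$ below gives Blinovsky's radius \cite{Bl}. Centering an adjacency matrix before matching comes from \cite{LS}, and quantitative asymmetry of random graphs is studied in \cite{KSV}. The one-edge attack adapts random binning \cite{GP}. The set theory we use consists of the classical construction of almost disjoint sets from a binary tree, Baire category, and a theorem of Bartoszy\'nski \cite{Ba}.

\medskip\noindent{\bf Notation:}
\begin{center}
\begin{tabular}{|l|l|}\hline
$\mathcal G_n$, $g_e$ & graphs on $[n]$; indicator that the pair $e$ is an edge of $g$\\
$d(g,g')$ & number of pairs on which $g$ and $g'$ differ\\
$\sigma g$ & $g$ relabeled by the permutation $\sigma$, so $(\sigma g)_{\sigma e}=g_e$\\
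$|\sigma|$ & number of points moved by $\sigma$\\
$m,\ k,\ \nu$ & order of $G_2$, list length, number of v.o.i.\\
$z$ & $\nu$ for recall, $k$ for precision\\ \hline
\end{tabular}
\end{center}
Two sets are \emph{comparable} if one contains the other. Permutations compose from right to left. We often drop the index $n$.

\section{Vertex Nomination and Consistency}

We recall the framework of \cite{LLP,A}. Fix a nondecreasing sequence $m_n\to\infty$, list lengths $1\le k_n<m_n$, and nested nonempty sets $V_n^*\subset[\min(n,m_n)]$. A nominatable distribution is a law on $\mathcal G_n\times\mathcal G_m$ with a core of shared vertices, such that the subgraphs induced outside the core are independent. For the core $[\min(n,m)]$ this condition is vacuous, and these cores are nested. The errors below do not depend on the core. We therefore identify the family $\nn$ of nested-core nominatable sequences with the set of all sequences $\mathbf F=(F_n)$ of laws on $\mathcal G_n\times\mathcal G_{m_n}$.

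\begin{definition}[VN Scheme]
Let $W$ be a set of $m$ new labels, and call a bijection $\mo:[m]\to W$ an obfuscating function. A \emph{scheme} $\Phi$ assigns an ordering of $W$ to each pair $(g_1,\mo(g_2))$. For each orbit $O$ of the automorphism group of $g_2$, the set of ranks of $\mo(O)$ must not depend on $\mo$. We write $T_\Phi(g_1,g_2)$ for the preimage under $\mo$ of the first $k$ entries. A \emph{rule} is a sequence of schemes.
\end{definition}

If $g_2$ is asymmetric, then $T_\Phi(g_1,g_2)$ does not depend on $\mo$, and
\begin{equation}\label{eq:equi}
T_\Phi(g_1,\sigma g_2)=\sigma T_\Phi(g_1,g_2).
\end{equation}
To construct a scheme it suffices, for each $g_1$, to order the vertices of one representative of each isomorphism class. The ordering is then carried to each copy on $W$ by a fixed isomorphism. The orbit condition holds because two isomorphisms differ by an automorphism. All schemes we construct are understood in this way.

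\begin{definition}[Error and Consistency]
For $(G_1,G_2)\sim F$ and an independent uniform $\mo$, define the error, Bayes error and regret by
\[
L(\Phi,F)=1-\frac{\e|T_\Phi(G_1,G_2)\cap V^*|}{z},\quad L^*(F)=\min_\Phi L(\Phi,F),\quad R(\Phi,F)=L(\Phi,F)-L^*(F).
\]
A rule $(\Phi_n)$ is \emph{consistent} for $\mathbf F$ if $R(\Phi_n,F_n)\to0$.
\end{definition}

The error is at least $L_{\min}=1-\min(k,\nu)/z$, with equality exactly when $T_\Phi$ is almost surely comparable with $V^*$. Also $|R(\Phi,F)-R(\Phi,F')|\le2d_{\rm TV}(F,F')$.

\begin{remark}
In \cite{A}, consistency is required for every sequence of obfuscating functions. The two conventions agree when $G_2$ is asymmetric with probability tending to one. Our lower bounds need only such sequences, so they hold under either convention. Averaging over $\mo$ ensures that every sequence, however symmetric, has a consistent rule.
\end{remark}

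\subsection{VN Consistency Classes}

The \emph{consistency class} of a rule is the set of $\mathbf F\in\nn$ for which it is consistent. A class is \emph{maximal} if no other class strictly contains it.

\begin{definition}[Class Number]
For nonempty $\mathfrak M\subset\nn$, let $\chi(\mathfrak M)$ be the least number of consistency classes covering $\mathfrak M$. Two sequences are \emph{incompatible} if no rule is consistent for both.
\end{definition}

There are finitely many schemes for each $n$, so $\chi(\mathfrak M)\le\cc$. The theorem of \cite{A} is phrased for partitions into maximal classes, and any such partition has at least $\chi(\nn)$ parts. We use covers because all classes overlap: every rule is consistent for two independent $\mathrm{ER}(n,1/2)$ graphs \cite{LLP}.

\subsection{Counting Consistency Classes}

The count is governed by two quantities,
\[
\Delta_n=\frac{\min(k,\nu)-k\nu/m}{z}\ \le\ D_n=\frac{\min(k,\nu,m-k,m-\nu)}{z}.
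\]
They are the advantages of a perfect list over a random list and over a worst list. Let $\covM$ be the least number of meager sets covering the Cantor space. Let $\cofN$ be the least size of a family of Lebesgue null sets such that every null set lies in one of them. Both cardinals lie between $\aleph_1$ and $\cc$.

\begin{theorem}\label{thm:count}
For recall and for precision, the following hold.
\begin{itemize}
\item[i.] If $\Delta_n\not\to0$, then $\nn$ contains $\cc$ pairwise incompatible sequences, and $\chi(\nn)=\cc$.
\item[ii.] If $D_n\to0$, then every rule is universally consistent, and $\chi(\nn)=1$.
\item[iii.] If $\Delta_n\to0$ and $D_n\not\to0$, then every countable subset of $\nn$ lies in one consistency class, but
\[
\covM\le\chi(\nn)\le\cofN.
\]
\end{itemize}
\end{theorem}

\noindent Appendix~\ref{app:count} contains the proof.

Under the hypotheses of \cite{A}, $z$ is bounded and, for $m_n=n$, we have $\Delta_n\ge1/z-o(1)$. Part i thus replaces ``infinite'' in both parts of their theorem by the exact value $\cc$. Part i also allows much longer lists and any number of v.o.i. For recall it applies whenever $\nu\le k\le(1-\varepsilon)m$, and for precision whenever $k\le\nu\le(1-\varepsilon)m$. Part ii shows that their restriction to bounded $k$ for precision is necessary when $\nu$ is bounded.

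\begin{remark}
Case iii occurs, for example, for recall with $m=n$, $k=n-1$ and $\nu=1$. The continuum hypothesis then gives $\chi(\nn)=\cc$. In the Sacks model $\cofN=\aleph_1<\cc$ \cite[Section 11]{Blass}, so $\chi(\nn)<\cc$ there. Hence, if ZFC is consistent, it does not decide whether $\chi(\nn)=\cc$ in this case.
\end{remark}

\section{Adversarial Vertex Nomination}

We now count only the models that an adversary can reach from a given one.

\begin{definition}[Adversary with a Budget]
As in \cite{A}, an adversary replaces $G_2$ by a graph $H$ on the same vertices, computed from the labeled graph $G_2$ and independent randomness. It has \emph{budget} $t$ if $d(G_2,H)\le t$ always. We write $\mathfrak B(\mathbf F,t_n)$ for the set of sequences of laws of $(G_1,H)$ obtained from $\mathbf F$ by adversaries with budgets $(t_n)$.
\end{definition}

\subsection{A Sharp Threshold in the Stochastic Blockmodel}

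\begin{definition}[Correlated Stochastic Blockmodel]\label{def:sbm}
Fix a positive probability vector $\pi\in\mathbb R^K$ and a symmetric $B\in(0,1)^{K\times K}$. Let $m=n$, $\alpha=\alpha_n\in(0,1]$ and $\rho=\rho_n\in[0,1]$. Draw labels $b(u)$ independently from $\pi$, and put $P_{uv}=\alpha B_{b(u)b(v)}$. Given $b$, the pairs $(G_{1,e},G_{2,e})$ are independent over $e$, with Bernoulli$(P_e)$ marginals and correlation $\rho$.
\end{definition}

By merging blocks we may assume that $B$ has distinct rows. Define
\[
\psi(x,y)=x(1-y)+y(1-x),\qquad \mu_j(y)=\frac1j\,\e\min(X,j-X)\quad\text{for }X\sim\mathrm{Bin}(j,y),
\]
and
\begin{equation}\label{eq:beta}
\beta_j=n\min_{a,a'\in[K]}\sum_{i=1}^K\pi_i\Big[\psi(\alpha B_{ai},\alpha B_{a'i})+\mu_j(\alpha B_{a'i})\Big].
\end{equation}
In the attack of Section~\ref{sec:ex}, $\psi$ is the cost of imitating a decoy, and $\mu_j$ is the cost of moving that decoy to the majority of $j$ decoys.

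\begin{theorem}\label{thm:sbm}
Let $\mathbf F$ be as in Definition~\ref{def:sbm}, with $\rho^2n\alpha/\log n\to\infty$. Suppose that $\nu$ is bounded and $k=o(n)$, with $k$ bounded in the case of precision. Put $j=|k-\nu|+1$ and fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[i.] If $t_n\le(1-\varepsilon)\beta_j$ for all large $n$, then $\chi(\mathfrak B(\mathbf F,t_n))=1$. One rule has error $L_{\min}+o(1)$ uniformly over these adversaries.
\item[ii.] If $t_n\ge(1+\varepsilon)\beta_j$ for infinitely many $n$, then $\mathfrak B(\mathbf F,t_n)$ contains $\cc$ pairwise incompatible sequences, and $\chi(\mathfrak B(\mathbf F,t_n))=\cc$.
\end{itemize}
\end{theorem}

\noindent Appendix~\ref{app:sbm} contains the proof. The conditions on $k$ and $\nu$ are those of \cite{A}, and the threshold does not depend on $\rho$.

\begin{remark}
For $j\ge2$ we have $y(1-y)\le\mu_j(y)\le y$, since $\min(x,j-x)\ge x(j-x)/(j-1)$ for integers $0\le x\le j$. So when $\alpha\to0$, the threshold is asymptotically twice the smallest expected degree of a block if $k=\nu$, and three times that degree otherwise.
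\end{remark}

\subsection{Resisting the Adversary}\label{sec:rule}

The rule in part i knows the model parameters but not the budget. Call a labeling \emph{typical} if each block proportion is within $n^{-1/4}$ of its mean, and let $\mathcal P$ be the set of arrays $P$ given by typical labelings. On input $(g_1,g_2)$ the rule proceeds as follows, breaking ties arbitrarily.

\medskip\noindent{\bf 1.} Find $\widehat P(g_1)\in\mathcal P$ minimizing $\sum_e(g_{1,e}-\widehat P_e)^2$.

\smallskip\noindent{\bf 2.} Sort the permutations $\sigma$ by decreasing score
\[
S(\sigma)=\sum_e\big(g_{1,e}-(1-\rho)\widehat P_e(g_1)\big)\,g_{2,\sigma e}.
\]

\noindent{\bf 3.} Take the longest initial segment for which some $k$-set is comparable with $\sigma V^*$ for every $\sigma$ in the segment. Nominate such a set.

\medskip\noindent Relabeling $g_2$ by $\tau$ transfers the score of $\sigma$ to $\tau\sigma$, so we may analyze the rule in the true labels.

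\subsection{Modifying a Single Edge}

In Theorem~\ref{thm:sbm} the uncontaminated problem can be solved perfectly. When it cannot, a much weaker adversary suffices. Call $g$ \emph{strongly asymmetric} if $d(g,\sigma g)>2$ for all $\sigma\ne\id$.

\begin{theorem}\label{thm:one}
Let $\nu$ and $z$ be bounded. Let $\mathbf F\in\nn$ be any sequence for which $G_2$ is strongly asymmetric with probability $1-o(1)$ and $L^*(F_n)-L_{\min}\not\to0$. Put $q_n=\max_g\p(G_2\simeq g)$.
\begin{itemize}
\item[i.] $\chi(\mathfrak B(\mathbf F,1))\ge\covM>\aleph_0$.
\item[ii.] There is $\gamma>0$ such that, for infinitely many $n$, the following holds. For every set of fewer than $2\gamma\exp\big(8\gamma^2/(m^4q_n)\big)$ schemes, one adversary with budget $1$ gives all of them regret at least $\gamma$.
\end{itemize}
Both parts remain true if the modified pair must be disjoint from $V^*$.
\end{theorem}

\noindent Appendix~\ref{app:one} contains the proof. The adversary uses its one modification to signal a v.o.i.\ in a code of its choosing. The Bayes scheme for the contaminated model can read the code, while a scheme fixed in advance cannot.

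\begin{remark}
Take Definition~\ref{def:sbm} with $\rho=0$, $\alpha=1$ and $k=o(n)$. Strong asymmetry follows from Lemma~\ref{lem:sep}, whose proof does not involve $\rho$. Given $b$ and $G_1$, the vertices of a block are exchangeable in $G_2$, so $L^*(F_n)\to1$. Also $q_n\le n!\,e^{-c'n^2}$ for some $c'>0$. Part ii therefore applies to ensembles of size $\exp(e^{cn^2})$ for some $c>0$. This is optimal up to $c$, as there are only $\exp(e^{O(n^2)})$ schemes.
\end{remark}

\section{Discussion}

Countable ensembles do not restore universal consistency unless every rule already has it. The obstruction appears close to standard models, and in correlated blockmodels its onset is given by \eqref{eq:beta}.

Three questions remain. The rule of Section~\ref{sec:rule} searches over all permutations, and we have not addressed computational efficiency. The attack in Theorem~\ref{thm:sbm} modifies edges at the v.o.i., and we have not determined the threshold when this is forbidden. Finally, we do not know whether $\covM$ can always be replaced by $\cc$ in Theorem~\ref{thm:one}.

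\appendix
\section{Proof of Theorem \ref{thm:count}}\label{app:count}

The following lemma turns bounds for each $n$ into bounds on $\chi$. It applies both to $\nn$ and to $\mathfrak B(\mathbf F,t_n)$.

\begin{lemma}\label{lem:diag}
Let $\mathfrak M=\prod_n\mathcal F_n\subset\nn$ be nonempty, let $I$ be an infinite set of indices, and let $\gamma>0$.
\begin{itemize}
\item[a.] Suppose that for each $n\in I$ there are $F_n^0,F_n^1\in\mathcal F_n$ with $R(\Phi,F_n^0)+R(\Phi,F_n^1)\ge\gamma$ for all $\Phi$. Then $\mathfrak M$ contains $\cc$ pairwise incompatible sequences, so $\chi(\mathfrak M)=\cc$.
\item[b.] Suppose that for each $n\in I$ and each $\Phi$ there is $F\in\mathcal F_n$ with $R(\Phi,F)\ge\gamma$. Then $\chi(\mathfrak M)\ge\covM$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix the coordinates outside $I$.

(a) Index $I$ by the finite binary strings. For $x\in\{0,1\}^{\mathbb N}$, use $F_n^1$ if the string of $n$ is a prefix of $x$, and $F_n^0$ otherwise. Distinct $x$ give sequences that differ infinitely often, and these are incompatible.

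(b) There are finitely many schemes, so a finite set $\mathcal Q_n\subset\mathcal F_n$ witnesses the hypothesis. Each law has a Bayes scheme, so $|\mathcal Q_n|\ge2$. Thus $\prod_{n\in I}\mathcal Q_n$ is a Cantor space. For any rule and any $N$, the set of points with $R(\Phi_n,F_n)<\gamma$ for all $n\ge N$ in $I$ is closed and has empty interior. Every consistency class therefore meets this space in a meager set.
\end{proof}

For large $n$, fix $g_1\in\mathcal G_n$ and an asymmetric $g\in\mathcal G_m$. Such a $g$ exists for $m\ge6$.

\medskip\noindent\emph{Part i.} Choose $k$-sets $T_0,T_1\subset[m]$ with $|T_0\cup T_1|=\min(2k,m)$. Let $F^i$ be the law of $(g_1,\sigma g)$, where $\sigma$ is uniform subject to $A=\sigma^{-1}V^*$ being comparable with $T_i$. The probability $\p(u\in A)$ is constant on $T_i$ and constant off $T_i$. The first value exceeds the second by
\[
\lambda=\nu/k\quad\text{if }\nu\le k,\qquad \lambda=(m-\nu)/(m-k)\quad\text{if }\nu>k.
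\]
By \eqref{eq:equi}, a scheme with $T_\Phi(g_1,g)=T$ finds $|T\cap A|$ v.o.i. Comparing it with a scheme that nominates $T_i$ gives $zR(\Phi,F^i)\ge\lambda|T_i\setminus T|$. Hence
\[
R(\Phi,F^0)+R(\Phi,F^1)\ge\frac{\lambda\min(k,m-k)}z\ge\frac{\lambda k(m-k)}{mz}=\Delta_n,
\]
and Lemma~\ref{lem:diag}(a) applies.

\medskip\noindent\emph{Part ii.} A $k$-set contains between $(k+\nu-m)_+$ and $\min(k,\nu)$ v.o.i. These numbers differ by $zD_n$, so every regret is at most $D_n$.

\medskip\noindent\emph{Part iii.} Given $\Phi$, choose $\sigma$ with $|\sigma T_\Phi(g_1,g)\cap V^*|=(k+\nu-m)_+$. The point mass at $(g_1,\sigma g)$ gives $\Phi$ regret $D_n$. Lemma~\ref{lem:diag}(b) yields the lower bound.

Now construct a scheme by ordering each representative uniformly at random. Its expected regret under any law is at most $\Delta_n$. Put $N_n=\lceil(\Delta_n+1/n)^{-1/2}\rceil$, so that $N_n\to\infty$ and $N_n\Delta_n\to0$. Summing the expected regrets shows that
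\begin{equation}\label{eq:few}
\text{for any $N_n$ laws, some scheme has regret at most $N_n\Delta_n$ under each.}
\end{equation}
Given countably many sequences, apply \eqref{eq:few} at stage $n$ to the first $N_n$ of them. The resulting rule is consistent for all.

For the upper bound we use Bartoszy\'nski's theorem (\cite{Ba}; see \cite[Section 5]{Blass}). It provides a family $\mathcal S$ of $\cofN$ sequences $(S_i)_{i\ge1}$, with $S_i\subset\mathbb N$ and $|S_i|\le i$, such that for every $y\in\mathbb N^{\mathbb N}$ some member satisfies $y_i\in S_i$ for all large $i$.

The sets $I_i=\{n:N_n=i\}$ are finite. Enumerate by $\mathbb N$ the tuples $(F_n)_{n\in I_i}$ of laws with rational probabilities. Each member of $\mathcal S$ then lists at most $N_n$ laws at stage $n$, and \eqref{eq:few} assigns a rule to it. Every sequence of rational laws is eventually listed by some member, whose rule is consistent for it. An arbitrary $\mathbf F$ is within total variation $1/n$ of a rational sequence, and the same rule is consistent for $\mathbf F$. \qed

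\section{Proof of Theorem \ref{thm:sbm}}\label{app:sbm}

The labeling is typical with probability $1-o(1)$, and the conditional law of the graphs depends on it only through $P$. We condition on $P\in\mathcal P$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$, uniformly in $P$ and in the adversary. The letter $c$ denotes positive constants independent of $n$.

\subsection{Preliminary lemmas}

Put $\kappa=(\min B)(1-\max B)$, so that $\kappa\alpha\le\psi(P_e,P_{e'})\le2\alpha$. Since $\mu_1=0$ and $\mu_j(y)\le\min(y,1-y)\le\psi(x,y)$,
\begin{equation}\label{eq:b1}
\kappa n\alpha\le\beta_1\le\beta_j\le2\beta_1\le4n\alpha .
\end{equation}
For $y\le1/2$ and $\bar X\sim\mathrm{Bin}(r,y)/r$,
\[
0\le y-\mu_r(y)=\e(2\bar X-1)_+\le4\,\e\big[\bar X|\bar X-y|\big]\le4\big(y/r+y/\sqrt r\big)\le 8y/\sqrt r .
\]
Also $\mu_r(y)=\mu_r(1-y)$. We may therefore fix an integer $J\ge\max(2,\sup_n\nu_n)$ such that
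\begin{equation}\label{eq:b2}
|\beta_r-\beta_{r'}|\le8n\alpha/\sqrt J\le\varepsilon\beta_1/8\qquad\text{for all }r,r'\ge J .
\end{equation}

The first lemma is a standard form of exact block recovery (compare \cite{BC}).

\begin{lemma}\label{lem:P}
W.h.p., $\widehat P(G_1)=\widehat P(G_2)=P$.
\end{lemma}

\begin{proof}
Let $P'\in\mathcal P$ differ from $P$ on $N\ge1$ pairs. The objective at $P'$ minus the objective at $P$ has mean at least $c\alpha^2N$. Its independent centered terms are bounded by $2\alpha$ and have total variance at most $4\alpha^3N$. By Bernstein's inequality it is nonpositive with probability at most $e^{-c\alpha N}$.

Let $b,b'$ be typical labelings giving $P,P'$. Let $\phi(a)$ be a most frequent value of $b'$ on block $a$ of $b$; it occurs there at least $cn$ times. If $B_{\phi(a)\phi(a')}\ne B_{aa'}$ for some $a,a'$, then $N\ge cn^2$, and there are at most $K^n$ such $b'$. Otherwise $\phi$ is a permutation preserving $B$, because the rows of $B$ are distinct. We may then replace $b'$ by $\phi^{-1}\circ b'$. If this labeling differs from $b$ at $s\ge1$ vertices, distinctness of the rows gives $N\ge csn$. There are at most $(Kn)^s$ such labelings. Since $n\alpha/\log n\to\infty$, a union bound finishes the proof.
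\end{proof}

\begin{lemma}\label{lem:sep}
Fix $\eta\in(0,1/2)$ and put $c_0=\kappa/5$. W.h.p.\ the following hold.
\begin{itemize}
\item[a.] For every $\sigma$, \ $d(G_2,\sigma G_2)\ge\max\big\{c_0|\sigma|n\alpha,\ (1-\eta)\min(|\sigma|,4)\beta_1\big\}$.
\item[b.] For all $2\le r\le J$, all distinct $w,u_1,\dots,u_r$ and every graph $H$,
\[
\max_{i\le r} d\big((w\,u_i)G_2,H\big)\ge(1-\eta)\beta_r.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $|\sigma|=s\ge2$. The distance $Y=d(G_2,\sigma G_2)$ is the sum of the indicators of $G_{2,e}\ne G_{2,\sigma e}$. At least $s(n-2)/2$ pairs are moved, so $\e Y\ge\kappa\alpha s(n-2)/2$. Properly color each cycle of $\sigma$ on pairs with three colors. Indicators of one color are independent. As in \cite{J}, H\"older's inequality gives $\e e^{-xY}\le\exp\big((e^{-3x}-1)\e Y/3\big)$ for $x>0$. Hence
\[
\p\big(Y\le(1-\eta/2)\e Y\big)\le e^{-\eta^2\e Y/24}.
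\]
At most $n^s$ permutations move $s$ points, so w.h.p.\ $Y\ge(1-\eta/2)\e Y$ for all $\sigma$. This proves the first bound. By \eqref{eq:b1}, it implies the second when $s\ge8/c_0$. For smaller $s$, the pairs with exactly one moved endpoint give
\[
\e Y\ge\sum_{u:\,\sigma u\ne u}\ \sum_{x:\,\sigma x=x}\psi(P_{ux},P_{\sigma(u)x})\ge(1-o(1))s\beta_1 .
\]

(b) Let $N_e$ be the number of graphs $(w\,u_i)G_2$ containing $e$. Their average distance to any $H$ is at least $r^{-1}\sum_e\min(N_e,r-N_e)$. For $x\notin\{w,u_1,\dots,u_r\}$, put $X_x=\sum_iG_{2,u_ix}$. The pairs joining $x$ to $w,u_1,\dots,u_r$ contribute
\[
Y_x=\frac1r\min(X_x,r-X_x)+\frac1r\sum_i|G_{2,wx}-G_{2,u_ix}| .
\]
Hoeffding \cite[Theorem 3]{H} showed that, among sums of $r$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of a convex function. Moreover $\mu_r$ is concave, being the Bernstein polynomial of the concave function $\min(y,1-y)$. Thus
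\[
\frac1r\,\e\min(X_x,r-X_x)\ge\mu_r\Big(\frac1r\sum_iP_{u_ix}\Big)\ge\frac1r\sum_i\mu_r(P_{u_ix}).
\]
It follows from \eqref{eq:beta} that $\sum_x\e Y_x\ge(1-o(1))\beta_r$. The $Y_x$ are independent and lie in $[0,2]$. Chernoff's bound and a union bound over $O(n^{J+1})$ tuples give the claim.
\end{proof}

The next lemma shows that the scores track distances to the unobserved graph $G_2$. This is why $\rho$ does not enter the threshold.

\begin{lemma}\label{lem:score}
Fix $\eta>0$. Let $H$ be conditionally independent of $G_1$ given $(P,G_2)$, and compute the scores from $(G_1,H)$. W.h.p., if $d(G_2,H)\le8n\alpha$, then every $\sigma$ with $S(\sigma)\ge S(\id)$ satisfies
\[
d(\sigma G_2,H)\le d(G_2,H)+\eta n\alpha .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:P} we may replace $\widehat P$ by $P$ in the score. Write $\delta_\sigma=d(\sigma G_2,H)$. Condition on $(G_2,H)$ such that $\delta_{\id}\le8n\alpha$ and Lemma~\ref{lem:sep}(a) holds. The variables $G_{1,e}-(1-\rho)P_e$ are then independent, with means $\rho G_{2,e}$. So $S(\id)-S(\sigma)$ has mean
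\[
\rho\sum_eG_{2,e}(H_e-H_{\sigma e})=\rho(\delta_\sigma-\delta_{\id})/2 .
\]
It has at most $\delta_\sigma+\delta_{\id}$ nonzero terms, each with range of length at most one. If $\delta_\sigma>\delta_{\id}+\eta n\alpha$, then $\delta_\sigma-\delta_{\id}\ge c(\delta_\sigma+\delta_{\id})$. Also $\delta_\sigma+\delta_{\id}\ge c_0|\sigma|n\alpha$ by the triangle inequality. Hoeffding's inequality gives
\[
\p\big(S(\sigma)\ge S(\id)\big)\le\exp\Big(-\frac{\rho^2(\delta_\sigma-\delta_{\id})^2}{2(\delta_\sigma+\delta_{\id})}\Big)\le e^{-c\rho^2|\sigma|n\alpha}.
\]
Finally, $\sum_{s\ge2}n^se^{-c\rho^2sn\alpha}\to0$.
\end{proof}

The last lemma is deterministic. It shows that every obstruction to a perfect list contains the configuration of Section~\ref{sec:ex}.

\begin{lemma}\label{lem:star}
Suppose $j=|k-\nu|+1\ge2$. Let $\Sigma$ be a set of permutations with $|\sigma^{-1}\sigma'|\le3$ for all $\sigma,\sigma'\in\Sigma$. If no $k$-set is comparable with $\sigma V^*$ for all $\sigma\in\Sigma$, then there are a permutation $\sigma_0$ and distinct $w,u_1,\dots,u_j$ with $\sigma_0\circ(w\,u_i)\in\Sigma$ for all $i$.
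\end{lemma}

\begin{proof}
Any two of the sets $\sigma V^*$ differ by exchanging at most one element. If there are at most $j$ distinct sets, their union has at most $\nu+j-1$ elements and their intersection has at least $\nu-j+1$. Some $k$-set is then comparable with all of them. We may therefore shrink $\Sigma$ to $j+1$ permutations with distinct images of $V^*$. We may also multiply $\Sigma$ on the left by any permutation. Note that
\begin{equation}\label{eq:cyc}
(x\,y\,u)=(x\,y)(y\,u),\qquad \id=(x\,y)(y\,x).
\end{equation}
If $j=2$, two members have the same parity. They differ by a $3$-cycle, and \eqref{eq:cyc} gives the claim with $w=y$.

Let $j\ge3$. Normalize so that $\id\in\Sigma$ and, if both parities occur, so that at least half of the members are odd. The members of $\Sigma$ are not all supported on one $3$-set, since they would then give at most three images of $V^*$.

Suppose both parities occur. The odd members are pairwise intersecting transpositions, and there are at least two. If $\sigma\in\Sigma$ is a $3$-cycle and $\tau\in\Sigma$ is a transposition, then $\sigma^{-1}\tau$ is a transposition, so the support of $\sigma$ contains that of $\tau$. The presence of a $3$-cycle would thus force all of $\Sigma$ onto one $3$-set. So $\Sigma$ consists of $\id$ and $j$ pairwise intersecting transpositions that do not form a triangle. These share a point $w$.

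Suppose all members are even, so $\Sigma$ contains $j$ $3$-cycles. Any two of them are inverse or share an arc $x\mapsto y$. Indeed, if their supports differ, they must agree at one of the at least four points in the union. After renaming points, two of them are $(1\,2\,3)$ and $(1\,2\,4)$. A third is not the inverse of either, since it would then share no arc with the other. If it lacked the arc $1\mapsto2$, it would contain one of $2\mapsto3$, $3\mapsto1$ and one of $2\mapsto4$, $4\mapsto1$. No $3$-cycle does. Hence all have the form $(1\,2\,u)$, and \eqref{eq:cyc} applies.
\end{proof}

\subsection{Below the threshold}

Let $H$ be the output of the adversary and let $\Sigma=\{\sigma:S(\sigma)\ge S(\id)\}$. This is an initial segment of the sorted list, and it contains $\id$. It suffices to show that w.h.p.\ some $k$-set is comparable with $\sigma V^*$ for all $\sigma\in\Sigma$. The segment chosen by the rule then contains $\id$, so the nominated set is comparable with $V^*$.

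By Lemma~\ref{lem:score} with $\eta=\varepsilon\kappa/2$, w.h.p.
\begin{equation}\label{eq:ball}
d(\sigma G_2,H)\le(1-\varepsilon/2)\beta_j\qquad\text{for all }\sigma\in\Sigma .
\end{equation}
For $\sigma,\sigma'\in\Sigma$, it follows that
\[
d(G_2,\sigma^{-1}\sigma'G_2)\le2(1-\varepsilon/2)\beta_j\le4(1-\varepsilon/2)\beta_1 .
\]
Apply Lemma~\ref{lem:sep} with $\eta=\varepsilon/8$. If $j=1$, part (a) gives $\Sigma=\{\id\}$, and we are done. If $j\ge2$, it gives $|\sigma^{-1}\sigma'|\le3$. Were there no suitable $k$-set, Lemma~\ref{lem:star} would supply $\sigma_0\circ(w\,u_i)\in\Sigma$ for $i\le j$. Apply Lemma~\ref{lem:sep}(b) to $\sigma_0^{-1}H$ with $r=\min(j,J)$. By \eqref{eq:b2}, some $\sigma\in\Sigma$ then has
\[
d(\sigma G_2,H)\ge(1-\varepsilon/8)\beta_r\ge(1-\varepsilon/8)^2\beta_j,
\]
contradicting \eqref{eq:ball}. This proves part i.

\subsection{Above the threshold}

For every large $n$ we construct two adversaries with budget $(1+\varepsilon)\beta_j$ that satisfy Lemma~\ref{lem:diag}(a). We describe them as though they knew $P$. The actual adversaries use $\widehat P(G_2)$, and do nothing if the attack would exceed the budget. By Lemma~\ref{lem:P} and Step 2, this changes the laws by $o(1)$ in total variation.

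\medskip\noindent\emph{Step 1: construction.} Let $(a,a')$ attain the minimum defining $\beta_\ell$, where $\ell=j$ if $j\le J$ and $\ell=2j$ otherwise. Note that $j>J$ implies $k>\nu$. Call $P$ \emph{favorable} if it arises from a typical labeling that places all of $V^*$ in block $a$ when $k\ge\nu$, or in block $a'$ when $k<\nu$. This has probability at least $(\min\pi)^\nu-o(1)$.

For each favorable $P$, fix such a labeling, a vertex $w$ in block $a$, and a set $U$ of $\ell$ vertices in block $a'$, with
\[
w\in V^*,\ U\cap V^*=\emptyset\quad\text{if }k\ge\nu;\qquad w\notin V^*,\ U\subset V^*\quad\text{if }k<\nu .
\]
This is possible since $\ell=o(n)$, and $\ell\le\nu$ in the second case. Put $\zeta=\varepsilon\kappa/8$, and fix a set $Z$ of $\lfloor\zeta n\rfloor$ vertices outside $U\cup\{w\}$.

Obtain $H$ from $G_2$ as follows. For each $x\notin Z\cup U\cup\{w\}$, join $w$ to $x$ exactly when more than half of $U$ is adjacent to $x$. Leave all other pairs unchanged. Adversary $i\in\{0,1\}$ outputs $\tau_iH$, where:
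\begin{itemize}
\item if $j\le J$, then $\tau_0=\id$ and $\tau_1=(w\,u)$ with $u$ uniform in $U$;
\item if $j>J$, then $U$ is split into fixed halves $U_0,U_1$, and $\tau_i=(w\,u)$ with $u$ uniform in $U_i$.
\end{itemize}
For unfavorable $P$, put $H=G_2$ and $\tau_i=\id$. Let $F^i$ be the unconditional law of $(G_1,\tau_iH)$.

\medskip\noindent\emph{Step 2: cost.} For $u\in U$,
\[
d\big(G_2,(w\,u)H\big)=\sum_{x\ne w,u}\big(|G_{2,wx}-G_{2,ux}|+|G_{2,ux}-H_{wx}|\big)\ \ge\ d(G_2,H).
\]
The summands are independent. For $x\notin Z\cup U$, the second term has mean $\mu_\ell(P_{ux})$, because each member of $U$ is equally likely to disagree with the vote. For the other $x$ its mean is at most $2\alpha$. By \eqref{eq:b1} and \eqref{eq:b2}, the sum has mean at most
\[
(1+o(1))\beta_\ell+2\alpha(\zeta n+\ell)\le(1+\varepsilon/2)\beta_j .
\]
By Chernoff's bound and a union bound over $u$, w.h.p.\ every possible output is within the budget. In particular $d(G_2,H)\le8n\alpha$.

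\medskip\noindent\emph{Step 3: the labels of $H$ can be recovered.} We claim that w.h.p.\ $\id$ is the unique maximizer of the score computed from $(G_1,H)$. For unfavorable $P$ this follows directly from Lemmas~\ref{lem:sep}(a) and \ref{lem:score}.

Let $P$ be favorable. By Chernoff's bound, w.h.p.\ every two distinct vertices $y,y'$ satisfy $G_{2,xy}\ne G_{2,xy'}$ for at least $\kappa\zeta n\alpha/2$ vertices $x\in Z\setminus\{y,y'\}$. Suppose $\sigma\ne\id$ and $S(\sigma)\ge S(\id)$. Lemma~\ref{lem:score} gives
\begin{equation}\label{eq:near}
d(\sigma G_2,H)\le d(G_2,H)+\kappa\zeta n\alpha/4 .
\end{equation}
Then $d(G_2,\sigma G_2)\le17n\alpha$, so $|\sigma|\le17/c_0$. Let $M$ consist of $w$ and the points moved by $\sigma$. We have
\[
d(\sigma G_2,H)\ge\sum_{x\notin M}\ \sum_{y\in M}|G_{2,xy}-H_{x\sigma(y)}| .
\]
Since $\sigma$ permutes $M$, each inner sum is at least
\[
\Big|\sum_{y\in M}(G_{2,xy}-H_{xy})\Big|=|G_{2,xw}-H_{xw}| .
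\]
For $x\in Z$ this bound is zero, while the inner sum is at least $|G_{2,xy}-G_{2,x\sigma(y)}|$ for any fixed moved point $y$. Adding these bounds gives
\[
d(\sigma G_2,H)\ge d(G_2,H)+\kappa\zeta n\alpha/2-2|M|,
\]
which contradicts \eqref{eq:near} for large $n$. The claim follows. It also shows that $H$ is asymmetric w.h.p., since an automorphism has the same score as $\id$.

\medskip\noindent\emph{Step 4: either adversary alone is harmless.} There is a $k$-set $T_i(P)$ comparable with every possible value of $\tau_iV^*$. This is clear if $\tau_i=\id$. If $u$ ranges over a $j$-set $U'$, take $(V^*\setminus\{w\})\cup U'$ when $k\ge\nu$, and $(V^*\setminus U')\cup\{w\}$ when $k<\nu$.

Consider the scheme that finds a score maximizer $\sigma$ and nominates $\sigma T_i(\widehat P(G_1))$. On input $(G_1,\tau_iH)$, Step 3 gives $\sigma=\tau_i$ w.h.p. As $\tau_i^2=\id$, the nominated set is then comparable with $V^*$. Hence $L^*(F^i)\le L_{\min}+o(1)$.

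\medskip\noindent\emph{Step 5: no scheme handles both.} Fix $\Phi$. Condition on $(P,G_1,H)$ with $P$ favorable and $H$ asymmetric, and put $T=T_\Phi(G_1,H)$. By \eqref{eq:equi}, under adversary $i$ the scheme falls short of a perfect list by $\min(k,\nu)-|T\cap\tau_iV^*|$.

Let $j\le J$. The $j+1$ sets $V^*$ and $(w\,u)V^*$, $u\in U$, have a union of size $k+1$ when $k\ge\nu$, and an intersection of size $k-1$ when $k<\nu$. So $T$ is not comparable with all of them, and the two expected shortfalls sum to at least $1/J$.

Let $j>J$. Then $T$ omits at least $j$ of the $k+j$ points of $(V^*\setminus\{w\})\cup U$. Each of these points lies in $\tau_iV^*$ with probability at least $1/j$ for some $i$. So the expected shortfalls sum to at least $1$.

Together with Step 4, this gives, uniformly in $\Phi$,
\[
R(\Phi,F^0)+R(\Phi,F^1)\ge\frac{(\min\pi)^\nu}{Jz}-o(1).
\]
Since $\nu$ and $z$ are bounded, Lemma~\ref{lem:diag}(a) proves part ii. \qed

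\section{Proof of Theorem \ref{thm:one}}\label{app:one}

Write $g\oplus e$ for $g$ with the pair $e$ flipped. If $g$ is strongly asymmetric, the graphs $g\oplus e$ are asymmetric and pairwise nonisomorphic. Indeed, $\sigma(g\oplus e)=g\oplus e'$ implies $d(\sigma g,g)\le2$, so $\sigma=\id$ and $e=e'$. Our adversaries act only when $G_2$ is strongly asymmetric. Call a pair \emph{allowed} if it is disjoint from $V^*$.

\medskip\noindent\emph{A uniform flip.} Let $\bar F$ result from flipping a uniform allowed pair. It is within $o(1)$ in total variation of the law obtained by flipping a uniform unrestricted pair. A randomly chosen scheme can simulate the latter flip, by choosing a uniform pair in each representative. Thus $L^*(F_n)\le L^*(\bar F)+o(1)$.

Let $\Phi^*$ be Bayes optimal for $\bar F$. Let $T$ be its nominated set and $X=|T\cap V^*|$. Since $\p_{\bar F}(X<\min(k,\nu))\ge L^*(\bar F)-L_{\min}$, there is $\theta>0$ such that
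\[
\p_{\bar F}\big(X<\min(k,\nu)\big)\ge\theta
\]
for infinitely many $n$. We consider only these $n$, taken large.

\medskip\noindent\emph{A coded flip.} Mark one uniform vertex in each isomorphism class of asymmetric graphs, independently over classes. This defines a random function $h$ with $h(\sigma g)=\sigma h(g)$. Given $h$, the adversary draws $v$ uniformly from $V^*$ and flips a uniform allowed pair $e$ with $h(G_2\oplus e)=v$. If there is none, it flips a uniform allowed pair. Let $F^h$ be the resulting law.

Given $(G_1,G_2,v)$ with $G_2$ strongly asymmetric, the marks $h(G_2\oplus e)$ are independent and uniform. This has two consequences after averaging over $h$. First, the flipped pair is uniform among allowed pairs. So $\e_hF^h=\bar F$, and $v$ is independent of the output graphs. Second, the mark of the output is $v$, except with probability $(1-1/m)^{\binom{m-\nu}2}=o(1)$.

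For fixed $h$ and $i\in[k]$, modify $\Phi^*$ on asymmetric graphs: if the marked vertex is outside $T$, exchange it with the vertex of rank $i$. Averaged over $h$ and a uniform $i$, the expected number of v.o.i.\ found rises by
\[
\e\Big[\mathbf 1\{v\notin T\}\Big(1-\frac Xk\Big)\Big]+o(1)=\e_{\bar F}\Big[\Big(1-\frac X\nu\Big)\Big(1-\frac Xk\Big)\Big]+o(1)\ge\frac\theta{\nu^2}-o(1).
\]
Here both factors are nonnegative, and each is at least $1/\nu$ when $X<\min(k,\nu)$. Since $\nu$ and $z$ are bounded, there is $\gamma>0$ with
\begin{equation}\label{eq:gain}
\e_hL^*(F^h)\le L^*(\bar F)-4\gamma .
\end{equation}
On the other hand, every fixed scheme satisfies
\begin{equation}\label{eq:blind}
\e_hL(\Phi,F^h)=L(\Phi,\bar F)\ge L^*(\bar F).
\end{equation}
So $R(\Phi,F^h)\ge4\gamma$ for some $h$, and Lemma~\ref{lem:diag}(b) proves part i.

\medskip\noindent\emph{Ensembles.} For an isomorphism class $O$, let $p_O$ be the probability that $G_2\oplus e\in O$ for some $e$. Changing the mark of $O$ changes $L(\Phi,F^h)$ by at most $p_O$. We have $\sum_Op_O\le\binom m2$. The graphs one flip away from $O$ lie in at most $\binom m2$ classes, so $p_O\le\binom m2q_n$. Hence $\sum_Op_O^2\le m^4q_n/4$. By \eqref{eq:blind} and the bounded differences inequality,
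\[
\p_h\big(L(\Phi,F^h)\le L^*(\bar F)-\gamma\big)\le\exp\big(-8\gamma^2/(m^4q_n)\big).
\]
For a set of schemes as in part ii, the union of these events has probability less than $2\gamma$. Errors lie in $[0,1]$, so \eqref{eq:gain} gives $L^*(F^h)\le L^*(\bar F)-2\gamma$ with probability at least $2\gamma$. Some $h$ satisfies this inequality and avoids the union. For that $h$, every scheme in the set has regret at least $\gamma$. \qed

\end{document}
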